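\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Exact PCA with Outliers in Linear Time on Noisy Data\\ using Local Voronoi Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Principal Component Analysis (PCA) with outliers can be solved exactly in linear time, in every fixed dimension, once the data carry any fixed amount of Gaussian noise. Let an adversary choose $n$ points in the unit ball of $\R^d$, let each point be perturbed by noise of standard deviation $\sigma$, and let at most half of the points be discarded. With high probability over the noise, our algorithm finds a globally optimal rank-$r$ subspace for the perturbed points. Its expected running time is
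\[
O(nd^2)+n^{1-1/(d+1)}\,(d\log n/\sigma)^{O(r(d-r))},
\]
and the leading term is the cost of ordinary PCA. We assume no gap between inliers and outliers, no eigenvalue gap and no planted subspace. The same method computes the least trimmed squares and minimum covariance determinant estimators exactly in linear time. The main tool is an isolation lemma that holds at every scale. It allows us to build only polylogarithmically many cells of a higher-degree Voronoi diagram.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) summarizes $n$ points in $\R^d$ by the $r$-dimensional subspace that minimizes the sum of their squared distances. It is cheap: one forms the second-moment matrix in time $O(nd^2)$ and takes its top $r$ eigenvectors. It is also fragile, because a single distant point can turn the subspace in any direction. The \textsc{PCA with Outliers} problem addresses this by letting the solution discard $k$ points:
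\begin{equation}\label{eq:problem}
\begin{split}
&\texttt{Input:}\quad X\in\R^{n\times d},\quad 1\le r<d,\quad 0\le k<n\\
&\texttt{Output:}\quad \operatorname{argmin}_{S,L}\|X-S-L\|_F^2\\
&\texttt{Subject to:}\quad \operatorname{rank}(L)\le r,\quad S\text{ has at most $k$ nonzero rows.}
\end{split}
\end{equation}
Equivalently, we seek the subspace that minimizes the sum of the $h=n-k$ smallest squared distances to the rows $x_1,\dots,x_n$ of $X$. By solving the problem we mean finding an optimal set of $h$ inliers, after which one ordinary PCA remains.

Trimming also defines two standard estimators of robust statistics \cite{rousseeuw}. \emph{Least trimmed squares} (LTS) regresses the last coordinate on the others, with an intercept, and minimizes the sum of the $h$ smallest squared residuals. The \emph{minimum covariance determinant} (MCD) selects the $h$ points whose covariance matrix has the smallest determinant. For all three problems, the exponent of $n$ in the known general exact algorithms grows with the dimension. In practice one uses local search \cite{fastmcd}, which need not find the optimum.

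\medskip
\noindent\textbf{Our Results.}
We work in the smoothed model of Spielman and Teng \cite{st}. An instance is \emph{$\sigma$-noisy}, for $0<\sigma\le1$, if
\[
x_i=a_i+\sigma g_i,\qquad \|a_i\|\le1,\qquad g_1,\dots,g_n\text{ independent standard Gaussian vectors.}
\]
The centers $a_i$ are arbitrary and unknown. All points are perturbed, outliers included, and the task is to solve the instance $x_1,\dots,x_n$ that is actually observed. For a failure probability $\eta\le1/2$, put
\[
\Lambda=\frac d\sigma\cdot\frac n{n-k}\cdot\log_2\frac n\eta .
\]

First, we give an algorithm that solves \textsc{PCA with Outliers} exactly, with probability at least $1-\eta$ over the noise, in expected time
\[
O(nd^2)+n^{1-1/(d+1)}\Lambda^{O(r(d-r))}
\]
(Theorem~\ref{thm:pca}). For fixed $d$ and $\sigma$, a fixed fraction of inliers and $\eta=1/\mathrm{poly}(n)$, this is $O(n)$. The instance may be as degenerate as a cloud of isotropic noise, in which every subspace has the same expected cost.

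Second, we prove the same bound for LTS and for MCD, with $\Lambda^{O(d)}$ and $\Lambda^{O(d^2)}$ in the second term (Theorem~\ref{thm:stat}). To our knowledge, these are the first exact algorithms for the three problems on such inputs whose exponent of $n$ stays bounded as $d$ and $r$ grow. We also note that the exponent of $1/\sigma$ must then grow with $d$, under a standard hypothesis (Proposition~\ref{pr:sigma}).

The proof runs as follows. When the subspace moves within a cube of side $\delta$, only the $m\lesssim n\delta$ points near the boundary of the inlier region can change status. Because of the noise, their contributions nearly average out, and the objective on the cube equals a low-degree polynomial up to an error of about $\delta\sqrt m$. We subdivide a cube only if it is optimal up to this error. The central step is to show that few cubes are. Given such a cube, we nudge about $\sqrt m$ of its boundary points. This barely changes the distribution of the data, yet it forces the minimizer to lie next to the cube. A minimizer lies next to only a few cubes, and the bound follows.

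\subsection{Related works}

Fomin, Golovach, Panolan and Simonov \cite{refined} reduced \textsc{PCA with Outliers} to $\binom n2^{d\min(r,d-r)}2^{O(d)}$ instances of PCA. They list all orders in which the points can lie by distance from a subspace. This rests on part (i) of the following result, which we apply to small subsets of the data.

\begin{proposition}[{\cite[Theorems 13.22 and 14.16]{bpr}}]\label{pr:rag}
Given $m$ real polynomials of degree at most $b\ge2$ in $O(D)$ variables, each of the following takes $(mb)^{O(D)}$ arithmetic operations:
\textup{(i)} listing the sign vectors that they realize;
\textup{(ii)} eliminating the quantifiers from a formula in these polynomials with at most one free variable and prefix $\exists\theta\in\R^D\,\forall\tau\in\R$.
\end{proposition}

In particular, minima defined by such formulas can be represented and compared exactly within the same bound. The authors of \cite{refined} also exclude time $f(d)n^{o(d)}$ in the worst case under the Exponential Time Hypothesis (ETH), by the following reduction.

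\begin{proposition}[{\cite[proof of Theorem 2, with $\omega=4$]{refined}}]\label{pr:hard}
An instance of \textsc{Multicolored Clique} with $r\ge4$ colors can be mapped in polynomial time to an integer $Y\ge1$ and an instance of \eqref{eq:problem} with $d=2r$, $k\le n/2$ and polynomially bounded integer entries. The optimum is at most $Y$ if the clique exists, and it exceeds $4Y$ otherwise.
\end{proposition}

Dahiya, Fomin, Panolan and Simonov \cite{fixed} gave a $(1+\epsilon)$-approximation with exponent $O(\epsilon^{-2}r\log r)$. They also gave a randomized exact algorithm under the \emph{$\alpha$-gap condition}, which requires every outlier to be $1+\alpha$ times farther from the optimal subspace than every inlier.

Our starting point is the paper of Hashemian, Arvenaghi and Ardeshir-Larijani \cite{source}. They view the candidate solutions as cells of a higher-degree Voronoi diagram on the space of subspaces, and they state a worst-case bound of $n^{d+O(1)}$. The argument treats the bisectors as hyperplanes in $\R^d$, although they are hypersurfaces in a manifold of dimension $r(d-r)$. We could not verify it for general $r$ and do not use it. They also propose to find the optimal cell on random data without building the diagram. Their sampling algorithm uses about $n^r\alpha^{-r(d-r)}$ trials under the $\alpha$-gap condition. We pursue this second goal, and remove both the gap condition and the exponent $r$.

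For LTS, exact algorithms with running time $n^{d+O(1)}$ are given by Mount et al.\ \cite{mount}. For MCD, Bernholt and Fischer \cite{bf} obtain $n^{O(d^2)}$.

Several of our ideas have precedents. Gaps between the best and the second-best solution of a perturbed discrete problem were studied by Beier and V\"ocking \cite{bv}. Best-first search was analyzed by counting near-optimal solutions in \cite{ddm}, for random integer programs. Closest to our search is the algorithm of Grill, Valko and Munos \cite{gvm}, which maximizes a one-dimensional Brownian motion using bounds that hold with high probability. Comparing the probability of near-optimality with the distribution of the optimizer is an idea that Molchan \cite{molchan} used for fractional Brownian motion. Our objective is not a Markov process and does not have stationary increments, and we obtain the comparison by moving data points.

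\section{Notation}

We use the Euclidean norm for points, the operator norm for matrices and the maximum norm for parameters. The density of $x_i$ is $p_i$, and $\mu$ is the measure with density $\sum_ip_i$. The \emph{moment matrix} of a set of points is the sum of $(x,1)(x,1)^{\top}$ over the set. It determines the sum of any quadratic polynomial over the set. Time is counted in arithmetic operations and comparisons on reals. We also allow numbers to be rounded to array indices; without this, the term $O(nd^2)$ gains a logarithmic factor. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We treat the three problems together. Let $\Theta\subset\R^D$ be a closed cube. For $\theta\in\Theta$ consider a loss
\[
q_\theta(x)=\|M_\theta x+b_\theta\|^2,\qquad M_\theta\in\R^{s\times d},\quad b_\theta\in\R^s .
\]
Let $F(\theta)$ be the sum of the $h$ smallest values $q_\theta(x_i)$, let $\tau_\theta$ be the $h$th smallest, and let $F^*=\min_\Theta F$. With $\ell_{\theta,\tau}(x)=\min(q_\theta(x)-\tau,0)$ we have
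\begin{equation}\label{eq:dual}
F(\theta)=\max_\tau G(\theta,\tau)=G(\theta,\tau_\theta),\qquad\text{where}\quad G(\theta,\tau)=h\tau+\sum_i\ell_{\theta,\tau}(x_i).
\end{equation}
Indeed, $G(\theta,\tau)\le\sum_{i\in I}q_\theta(x_i)$ for every set $I$ of size $h$, with equality when $I$ is the inlier set and $\tau=\tau_\theta$.

To measure how much the level sets of two losses differ in shape, put
\[
\Delta(\theta,\theta')=\min_{\lambda\in\R}\|J_\theta-\lambda J_{\theta'}\|,\qquad
J_\theta=\begin{cases}M_\theta&\text{if }s=1,\\ (M_\theta^\top M_\theta,\ M_\theta^\top b_\theta)&\text{if }s\ge2.\end{cases}
\]
Throughout, $K$ is an integer that exceeds $d$, $D$, $1/\sigma$, $n/h$, $\ln n$ and a sufficiently large absolute constant.

\begin{definition}[Regular family]
The family $(q_\theta)$ is \emph{$K$-regular} if the side of $\Theta$ lies in $[1/K,K]$ and the following conditions hold.
\begin{itemize}
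\item[(R1)] $M_\theta$ and $b_\theta$ extend holomorphically, with norms at most $K$, to the complex $1/K$-neighborhood of $\Theta$. On $\Theta$ we have $M_\theta M_\theta^\top\succeq K^{-2}I$.
\item[(R2)] $q_\theta(x)=Q(\theta,x)/Q_0(\theta)$ for given polynomials of degree at most $K$, with $Q_0>0$ on $\Theta$.
\item[(R3)] Either $\|\theta-\theta'\|\le K\Delta(\theta,\theta')$ on $\Theta$, or we are in the \emph{intercept case}: $s=1$, $\theta=(\vartheta,b)$, $b_\theta=b$, $M_\theta$ depends only on $\vartheta$, and $\|\vartheta-\vartheta'\|\le K\Delta(\theta,\theta')$.
\end{itemize}
\end{definition}

Until the end of Theorem~\ref{thm:general} we fix such a family. Let $\mathcal B$ and $\mathcal B^+$ be the balls of radii $K^3$ and $K^3+1$ about the origin, and let $T=[K^{-10},K^{10}]$. We put $H=K^c$, where the absolute constant $c\ge20$ is large enough for Lemma~\ref{lem:smooth}, Lemma~\ref{lem:trans} and the following facts.
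\begin{itemize}
\item[(F1)] On $\mathcal B^+$, the maps $q_\theta(x)$, $M_\theta x$ and $M_\theta x+b_\theta$ are $H$-Lipschitz in $\theta$ and in $x$. This follows from (R1) and Cauchy's estimates.
\item[(F2)] If $q_\theta(x)\in T$, some partial derivative of $q_\theta$ at $x$ has modulus at least $1/H$. Indeed, $\|\nabla q_\theta(x)\|\ge2\sqrt{q_\theta(x)}/K$.
\item[(F3)] $p_i(x)\le2p_i(x')$ whenever $x,x'\in\mathcal B^+$ and $\|x-x'\|\le K^{-6}$.
\end{itemize}
A probability, or an event, is \emph{negligible} if the probability is at most $e^{-\Omega(K^5)}$. A union of $(nH)^{O(D+d)}=e^{O(K^2)}$ negligible events is negligible.

\section{Local Voronoi diagrams}

\begin{definition}[Local Voronoi diagram]
For a cube $C\subset\Theta$ and a finite set $Y\subset\R^d$, the \emph{Voronoi diagram of $Y$ in $C$} is the partition of $C$ according to the order, with ties, of the values $q_\theta(y)$ for $y\in Y$.
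\end{definition}

For PCA this is the diagram of highest degree from \cite{source}, restricted to a cube of subspaces. When the cube is small, most points have the same status throughout it and can be left out of $Y$.

\begin{definition}[Cubes, boxes and bands]
Bisect $\Theta$ repeatedly in all coordinates. The first subcubes with side at most $H^{-9}$ are the \emph{roots}. From now on, a \emph{cube} is a root or a descendant of a root, with side $\delta\ge1/(2n)$. The center of a cube $C$ is $\theta_C$. A \emph{box} is a pair $Z=(C,t)$ with $t\in\delta\mathbb Z\cap[K^{-9},2K^9]$, and we identify it with $C\times[t-H\delta,t+H\delta]$. Its \emph{band} is
\[
B_Z=\{x\in\mathcal B:\ |q_{\theta_C}(x)-t|\le2H\delta\}.
\]
The other points of $\mathcal B$ lie \emph{below} or \emph{above} the band, according to the sign of $q_{\theta_C}(x)-t$.
\end{definition}

There are $K^{O(D)}$ roots and $e^{O(K^2)}$ boxes, and they do not depend on the data. Given the data, let $t_C$ be the least multiple of $\delta$ that is at least $\tau_{\theta_C}$. Suppose that all points lie in $\mathcal B$ and that $(C,t_C)$ is a box. We call it \emph{the box of $C$}, and we let $m_C$ be the number of data points in its band. By (F1), every $\theta\in C$ satisfies
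\begin{equation}\label{eq:local}
|q_\theta-q_{\theta_C}|\le H\delta/2\ \text{ on }\mathcal B^+,\qquad |\tau_\theta-t_C|\le H\delta .
\end{equation}

\begin{theorem}\label{thm:local}
Suppose we are given the data points in the band of $C$ and the moment matrix of the data points below it. Then $\min_CF$, and the band points of a corresponding inlier set, can be computed exactly in time $(m_C+K)^{O(D)}$.
\end{theorem}

\begin{proof}
By \eqref{eq:local}, the points below the band are inliers for every $\theta\in C$, and the points above it are outliers. Apply Proposition~\ref{pr:rag}(i) to the $2D$ linear functions that bound $C$ and to the polynomials $Q(\theta,x_i)-Q(\theta,x_j)$ for band points $x_i,x_j$. This lists the cells of the Voronoi diagram of the band points in $C$. Each cell gives an inlier set $I$, with ties broken by index. The function $\sum_{i\in I}q_\theta(x_i)$ is at least $F$ everywhere and equals $F$ on the cell. Hence $\min_CF$ is the least of the minima of these functions over $C$. Each function is rational and is determined by the given data, so Proposition~\ref{pr:rag}(ii) computes its minimum.
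\end{proof}

The same procedure, applied to $\Theta$ and to all points, takes time $K^{O(D)}$ when $n\le H^{23}$. We therefore assume that $n>H^{23}$. A cube is \emph{light} if $m_C\le H^{23}$ and \emph{heavy} otherwise.

\section{Isolating the Optimal Cell}

Light cubes can be solved directly. In this section we first estimate the minimum of a heavy cube, and then show that the estimate is accurate enough to rule out almost all heavy cubes. We start with the smoothness supplied by the noise.

\begin{lemma}\label{lem:smooth}
Let $(\theta_0,\tau_0)\in\Theta\times T$ and $1\le i\le n$.
\begin{itemize}
\item[\textup{(i)}] The function $(\theta,\tau)\mapsto\E\,\ell_{\theta,\tau}(x_i)$ extends holomorphically, with modulus at most $H$, to the polydisc of radius $1/H$ about $(\theta_0,\tau_0)$.
\item[\textup{(ii)}] On $[\tau_0-1/H,\tau_0+1/H]$ the density of $q_{\theta_0}(x_i)$ varies by a factor of at most $2$, and so it is at most $H$.
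\end{itemize}
\end{lemma}

\begin{proof}
The vector $M_\theta x_i+b_\theta$ is Gaussian with mean $\nu=M_\theta a_i+b_\theta$ and covariance $\Sigma=\sigma^2M_\theta M_\theta^\top\succeq K^{-4}I$. For $z\in\R^s$ with $\|z\|\le1$, let
\[
\psi=\Bigl(\frac{\tau}{2\pi}\Bigr)^{s/2}(\det\Sigma)^{-1/2}\exp\Bigl(-\tfrac12(\sqrt\tau z-\nu)^\top\Sigma^{-1}(\sqrt\tau z-\nu)\Bigr).
\]
Then $\E\,\ell_{\theta,\tau}(x_i)=\tau\int_{\|z\|\le1}(\|z\|^2-1)\psi\,dz$, and the density of $q_\theta(x_i)$ at $\tau$ is $\frac1{2\tau}\int_{\|z\|=1}\psi$.

By (R1), Cauchy's estimates and a Neumann series, $\|\Sigma^{-1}\|\le2K^4$ on a polydisc of radius $K^{-O(1)}$ about $(\theta_0,\tau_0)$. There $\log\psi$ is holomorphic and its first derivatives are at most $K^{O(1)}$, uniformly in $z$. For the determinant we use $\partial\log\det\Sigma=\operatorname{tr}(\Sigma^{-1}\partial\Sigma)$. So on the polydisc of radius $1/H$, the function $\log\psi$ stays within $1/4$ of its value at the center. This proves (ii). It also proves (i), because $\int_{\|z\|\le1}\psi\le1$ at the center.
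\end{proof}

To pass from expectations to the sample, we use a uniform form of Bernstein's inequality.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_n$ be independent random functions on a subset of $\Theta\times T$. Suppose that each is $4H$-Lipschitz and bounded in modulus by $\beta\ge1/n$, and that $\sum_i\Pr[\xi_i\not\equiv0]\le V$, where $V\ge1$. Then, outside a negligible event,
\[
\sup\Bigl|\sum_i(\xi_i-\E\xi_i)\Bigr|\le K^5\beta\sqrt V .
\]
\end{lemma}

\begin{proof}
At a fixed argument the variance is at most $\beta^2V$. By Bernstein's inequality, a deviation of $\frac12K^5\beta\sqrt V$ has negligible probability. Take a union bound over a net of mesh $1/(16Hn^2)$, which has $e^{O(K^2)}$ points. Moving to the nearest net point changes the sum by at most $1/(2n)\le\beta/2$.
\end{proof}

\begin{lemma}\label{lem:typical}
Outside a negligible event, the following statements hold.
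\begin{itemize}
\item[\textup{(T1)}] All data points lie in $\mathcal B$.
\item[\textup{(T2)}] Every slab of width $u$ contains at most $Knu+K^5$ data points.
\item[\textup{(T3)}] For all $(\theta,\tau)\in\Theta\times T$ and $u\ge1/n$, at most $H^2nu$ data points satisfy $|q_\theta(x_i)-\tau|\le u$.
\item[\textup{(T4)}] For every box $Z$, the number of data points in $B_Z$ is within $K^5\sqrt{\mu(B_Z)+1}$ of $\mu(B_Z)$.
\item[\textup{(T5)}] For every box $Z$ there is a polynomial $\pi$ of degree at most $K$ such that $|G-\pi|\le K^6H\delta\sqrt{\mu(B_Z)+1}$ on $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The Gaussian tail bound shows that $\mu(\R^d\setminus\mathcal B)$ is negligible, which gives (T1).

A sum of independent indicators with mean $\bar m$ exceeds $2\bar m+K^5/2$ with probability at most $e^{-K^5/2}$. Round the normal of a slab to a net of mesh $1/(nK^3)$, and round its ends to multiples of $1/n$. This encloses its intersection with $\mathcal B$ in one of $e^{O(K^2)}$ fixed slabs, of width at most $u+4/n$. The mean count of that slab is at most $0.4K(nu+4)$, and (T2) follows.

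Statement (T3) is trivial for $u\ge H^{-2}$. Otherwise round $\theta$ to a net of mesh $1/(nH)$, and round $\tau$ and $u$ to nets of mesh $1/n$. The half-width grows to at most $4u$, so by Lemma~\ref{lem:smooth}(ii) the mean count is at most $8Hnu$. This gives (T3). Statement (T4) is Lemma~\ref{lem:conc} for constant functions.

For (T5), let $\hat\mu$ be the counting measure of the data, and let $B^<$ be the part of $\mathcal B$ below the band. Given (T1), on $Z$ we have
\[
G=\Bigl[h\tau+\int\ell_{\theta,\tau}\,d\mu+\int_{B^<}(q_\theta-\tau)\,d(\hat\mu-\mu)\Bigr]+\int_{B_Z}\ell_{\theta,\tau}\,d(\hat\mu-\mu)-\int_{\R^d\setminus\mathcal B}\ell_{\theta,\tau}\,d\mu .
\]
By Lemma~\ref{lem:smooth}(i) and (R1), the bracket is holomorphic and bounded by $4nH$ on the polydisc of radius $1/H$ about the center of $Z$. The box lies within distance $H\delta\le H^{-8}$ of that center. By Cauchy's estimates on complex lines, the Taylor polynomial of degree $K$ approximates the bracket on $Z$ within $8nH\cdot H^{-7K}\le\delta$. The last integral is also at most $\delta$ in modulus, since $|\ell_{\theta,\tau}|\le\tau$. Finally, $|\ell_{\theta,\tau}|\le4H\delta$ on $B_Z$. So Lemma~\ref{lem:conc} bounds the remaining integral by $4K^5H\delta\sqrt{\mu(B_Z)+1}$.
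\end{proof}

We call the data \emph{typical} if (T1)--(T5) hold. Statements (T1) and (T2) do not involve the family. When $n\ge K^7$, they imply that
\begin{equation}\label{eq:slab}
\text{every slab of width $K^{-3}$ contains at most $h/2$ data points.}
\end{equation}
The set $\{q_\theta\le\tau\}$ lies in a slab of width $2K\sqrt\tau$. Thus typical data have $\tau_\theta\in[K^{-9},K^9]$ for all $\theta$, and every cube has a box. For a heavy cube $C$ with band $B$, (T3) and (T4) give
\begin{equation}\label{eq:heavy}
m_C/2\le\mu(B)\le2m_C,\qquad H^{23}<m_C\le2H^3n\delta,\qquad \delta\sqrt{m_C}\le H^{-8}n\delta^2 .
\end{equation}

The polynomial in (T5) depends on the unknown centers $a_i$. However, a substitute can be fitted to values of $G$. Put
\[
\epsilon_C=H^2\delta\sqrt{m_C}.
\]

\begin{lemma}\label{lem:estimate}
For a heavy cube $C$, one can compute a number $v_C$ with $K^{O(D)}$ evaluations of $G$ and $K^{O(D)}$ further operations, such that $|v_C-\min_CF|\le\epsilon_C$ on typical data.
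\end{lemma}

\begin{proof}
Rescale the box $Z$ of $C$ to $[-1,1]^{D+1}$, and take the grid of spacing $1/(K^2(D+1))$. By Markov's inequality for polynomials, each partial derivative of a polynomial of degree $K$ is at most $K^2$ times its maximum modulus on $Z$. So that maximum is at most twice the maximum on the grid.

Evaluate $G$ on the grid and round the values to multiples of $\delta$. Find a polynomial $\hat\pi$ of degree at most $K$ that minimizes the largest deviation from these values. After division by $\delta$, this is a rational linear program of bit size $K^{O(D)}$.

Let $\pi$ and $\epsilon\ge\delta$ be the polynomial and the error bound in (T5). Both $\pi$ and $\hat\pi$ are within $2\epsilon$ of the rounded values. Hence $|\hat\pi-\pi|\le8\epsilon$ and $|\hat\pi-G|\le9\epsilon$ on $Z$. By \eqref{eq:dual} and \eqref{eq:local}, $\min_CF$ equals $\min_\theta\max_\tau G$ over $Z$. Let $v_C$ approximate $\min_\theta\max_\tau\hat\pi$ over $Z$ within $\delta$, using bisection and Proposition~\ref{pr:rag}(ii). The total error is at most $10\epsilon$, which is at most $\epsilon_C$ by \eqref{eq:heavy}.
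\end{proof}

\begin{definition}[Contender]
A \emph{contender} is a heavy cube $C$ with $\min_CF\le F^*+2\epsilon_C$.
\end{definition}

We will count contenders by moving points in their bands. We need to know that this does little for a distant parameter. The next lemma shows that level sets of different shapes share only a small part of a band. Its proof uses the following inequality of Remez type.

\begin{proposition}[\cite{bg}]\label{pr:remez}
Let $U\subset\R^j$ be a convex body, let $E\subset U$ have positive volume, and let $g$ be a polynomial of degree at most $b$. Then $\sup_U|g|\le\bigl(4j\operatorname{vol}(U)/\operatorname{vol}(E)\bigr)^b\sup_E|g|$.
\end{proposition}

\begin{lemma}\label{lem:trans}
Let $\theta,\theta_0\in\Theta$ with $\Delta=\Delta(\theta,\theta_0)>0$. Let $\tau\in T$, let $u>0$, and let $Y\subset T$ be an interval. Then
\[
\mu\{x\in\mathcal B:\ q_{\theta_0}(x)\in Y,\ |q_\theta(x)-\tau|\le u\}\ \le\ H\,(u/\Delta)^{1/6}\,\mu\{x:\ q_{\theta_0}(x)\in Y\}.
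\]
\end{lemma}

\begin{proof}
We may assume that $u\le\Delta$. It suffices to prove the bound for each density $p_i$, with $K^{O(1)}$ in place of $H$.

Let $s=1$. Given $M_{\theta_0}x_i$, the number $y=M_\theta x_i+b_\theta$ is Gaussian with standard deviation $\sigma\Delta$. The condition $|y^2-\tau|\le u$ confines $y$ to a set of length at most $4u/\sqrt\tau$. Its conditional probability is therefore at most $K^7u/\Delta$.

Let $s\ge2$. Use coordinates $x\leftrightarrow(v,y)$, where $y=M_{\theta_0}x+b_{\theta_0}$ and $v$ is the projection of $x$ onto $\ker M_{\theta_0}$. Write $f=q_\theta-\tau$ and $\kappa=K^{-13}$. For $x=(v_0,y_0)$ with $R=\|y_0\|>0$, define the patch
\[
W(x)=\{(v,y):\ \|v-v_0\|\le\kappa,\ \|y\|=R,\ \angle(y,y_0)\le2\arctan\kappa\}.
\]
It lies in the level set of $q_{\theta_0}$ through $x$, within distance $K^{-6}$ of $x$. We claim that if $x\in\mathcal B^+$ and $R^2\in T$, then $|f|\le u$ on at most a fraction $\zeta=K^{O(1)}(u/\Delta)^{1/6}$ of $W(x)$.

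Let $\Phi$ be the maximum of $|f|$ over $\|v-v_0\|\le1$ and $\|y\|=R$. Write
\[
f=f_0(v)+\langle f_1(v),y\rangle+y^\top Py,
\]
with $f_0$ quadratic, $f_1$ affine and $P$ symmetric. Comparing $y$ with $-y$ gives $\|f_1(v)\|\le\Phi/R$ and $|f_0(v)+y^\top Py|\le\Phi$ on that set. So $f_0$ varies by at most $2\Phi$ on the unit ball about $v_0$, and $\|P-\lambda I\|\le\Phi/R^2$ for $\lambda=-f_0(v_0)/R^2$. It follows that all nonconstant coefficients of $q_\theta-\lambda q_{\theta_0}$ are at most $K^{O(1)}\Phi$, also in the original coordinates. Up to factors of $2$, these coefficients are the entries of $J_\theta-\lambda J_{\theta_0}$. Hence $\Phi\ge K^{-O(1)}\Delta$.

Parametrize the sphere by $y=\bigl((1-\|z\|^2)y_0+2Rz\bigr)/(1+\|z\|^2)$ with $z\perp y_0$. Then $g(v,z)=(1+\|z\|^2)^2f$ is a polynomial of degree at most $6$. Let $U_\rho=\{\|v-v_0\|\le\rho,\ \|z\|\le\rho\}$. The set $U_\kappa$ parametrizes $W(x)$, with a Jacobian that varies by a factor of at most $2$. The set $U_1$ covers the hemisphere about $y_0$.

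On a great circle through $y_0$, the function $f(v,\cdot)$ is a trigonometric polynomial of degree $2$. Its maximum modulus is at most an absolute constant times its maximum modulus on a half circle. Thus $\sup_{U_1}|g|=\Omega(\Phi)$. Chebyshev's growth bound, applied on lines through the center, gives
\[
\sup_{U_\kappa}|g|\ge(\kappa/2)^6\sup_{U_1}|g|\ge K^{-O(1)}\Delta .
\]
Proposition~\ref{pr:remez}, applied to $\{|g|\le2u\}\cap U_\kappa$, proves the claim.

The relation $x'\in W(x)$ is symmetric, and all patches in one level set have the same area. So replacing $x$ by a uniform point of $W(x)$ preserves Lebesgue measure. Let $E$ be the set on the left side of the lemma. By (F3) and the claim,
\[
\int_Ep_i=\int\E_{x'\in W(x)}\bigl[\mathbf 1_E(x')p_i(x')\bigr]\,dx\le2\zeta\int_{q_{\theta_0}(x)\in Y}p_i(x)\,dx. \qedhere
\]
\end{proof}

Let $C$ be a contender with side $\delta$ and band $B$. A \emph{rival} of $C$ is a parameter $\theta$ in the root containing $C$ such that
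\begin{equation}\label{eq:rival}
\mu\{x\in B:\ |q_\theta(x)-\tau_\theta|\le H^7\delta\}>H^{-4}\mu(B)\qquad\text{and}\qquad F(\theta)\le F^*+n\delta^2 .
\end{equation}

\begin{lemma}\label{lem:rival}
On typical data, every rival $\theta$ of a contender $C$ satisfies $\|\theta-\theta_C\|\le H^{42}\delta$.
\end{lemma}

\begin{proof}
The mass outside $\mathcal B$ is less than $\mu(B)$. So Lemma~\ref{lem:trans} and \eqref{eq:rival} give $\Delta(\theta,\theta_C)\le64H^{37}\delta$. Put $\rho=H^{38}\delta$. By (R3) we have $\|\theta-\theta_C\|\le\rho$, except in the intercept case, where the intercept remains to be bounded.

In that case write $\theta=(\vartheta,b)$, and let $\theta_1=(\vartheta_1,b_1)$ minimize $F$ on $C$. By \eqref{eq:heavy}, $F(\theta_1)\le F^*+n\delta^2$ as well. Write $M=M_\theta$ and $M_1=M_{\theta_1}$. Since $\|\vartheta-\vartheta_1\|\le2\rho$, we have $|Mx-M_1x|\le2H\rho$ on $\mathcal B$. Both inlier regions are slabs, and we show that they nearly share a wall.

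Take a point $x^\circ$ of the set in \eqref{eq:rival}. Then $|Mx^\circ+b|$ is within $\rho$ of $\sqrt{\tau_\theta}$, and $|M_1x^\circ+b_1|$ is within $\rho$ of $\sqrt{\tau_{\theta_1}}$. The numbers $Mx^\circ+b$ and $M_1x^\circ+b_1$ differ by at most $H^{-8}$, because $\theta$ and $\theta_1$ lie in one root. The second has modulus at least $K^{-5}$. So they have the same sign, and by symmetry we take it to be positive. The upper walls $Mx=e$ and $M_1x=e_1$, where $e=\sqrt{\tau_\theta}-b$ and $e_1=\sqrt{\tau_{\theta_1}}-b_1$, then satisfy $|e-e_1|\le3H\rho$.

The inliers of $\theta$ occupy positions $j+1,\dots,j+h$ in decreasing order of $Mx_i$, where $j$ is the number of outliers on the upper side. Define $j_1$ in the same way. A point counted by exactly one of $j$ and $j_1$ satisfies $|Mx_i-e|\le5H\rho$. By (T2), $|j-j_1|\le H^2n\rho$. Let $\bar y$ and $\bar y_1$ be the means of $Mx_i$ and of $M_1x_i$ over the respective inliers. Corresponding order statistics differ by at most $2H\rho$, and all values have modulus at most $K^4$. Hence
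\[
|\bar y-\bar y_1|\le2H\rho+2K^4|j-j_1|/h\le H^3\rho .
\]
Among the intercepts allowed by $\Theta$, let $b^*$ be nearest to $-\bar y$ and $b_1^*$ nearest to $-\bar y_1$. Then $|b^*-b_1^*|\le H^3\rho$. Replacing $b$ by $b^*$ lowers the cost of the inliers of $\theta$ by at least $h(b-b^*)^2$. Thus $h(b-b^*)^2\le n\delta^2$, and $|b-b^*|\le K\delta$. Likewise $|b_1-b_1^*|\le K\delta$, and the lemma follows.
\end{proof}

We can now prove the isolation lemma. Its bound does not depend on the scale $\delta$, although there are about $\delta^{-D}$ cubes.

\begin{theorem}[Isolation]\label{thm:iso}
For every side length $\delta$,
\[
\sum_{C\text{ of side }\delta}\Pr[\text{the data are typical and $C$ is a contender}]\le K^{O(D)} .
\]
\end{theorem}

\begin{proof}
For a box $Z=(C,t)$, let $\mathcal C_Z$ be the event that the data are typical, $C$ is a contender and $t_C=t$. Let $\mathcal A_Z$ be the set of data sets for which
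\begin{itemize}
\item $|\tau_{\theta_C}-t|\le6H\delta$, and
\item every minimizer of $F$ on the root containing $C$ is within $H^{42}\delta$ of $\theta_C$.
\end{itemize}
In each root, any one data set belongs to $\mathcal A_Z$ for at most $(2H^{42}+1)^D(12H+1)$ boxes whose cube has side $\delta$. Hence $\sum_Z\Pr[X\in\mathcal A_Z]\le K^{O(D)}$. It suffices to prove that, for each box,
\begin{equation}\label{eq:compare}
\Pr[\mathcal C_Z]\le2\Pr[X\in\mathcal A_Z]+e^{-\Omega(K^5)} .
\end{equation}
Fix $Z$, and write $B=B_Z$ and $\bar m=\mu(B)$. By \eqref{eq:heavy} we may assume that $\bar m\ge H^{22}$. Put
\[
w=H^6\delta\le H^{-3},\qquad \gamma=\frac1{H\sqrt{\bar m}},\qquad N=\gamma\bar m\ge H^{10}.
\]
Construct $X'$ from $X$ as follows. Each point in $B$ is selected independently with probability $\gamma$. A selected point is shifted by a vector chosen uniformly from the set $\mathcal V$ of the $2d$ vectors of length $w$ parallel to the axes. Primes will denote quantities computed from $X'$.

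\medskip\noindent\emph{Step 1: the distribution hardly changes.}
The points $x_i'$ are independent, with densities $p_i(1+\gamma\phi_i)$, where
\[
\phi_i(x)=-\mathbf 1_B(x)+\frac1{2d}\sum_{v\in\mathcal V}\mathbf 1_B(x-v)\frac{p_i(x-v)}{p_i(x)} .
\]
By (F3), $|\phi_i|\le2$. Also $\E\phi_i(x_i)=0$ and $\E|\phi_i(x_i)|\le2\Pr[x_i\in B]$, so $\sum_i\E\phi_i(x_i)^2\le4\bar m$. Let $\mathcal R=\prod_i(1+\gamma\phi_i(x_i))$ be the likelihood ratio. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E\mathcal R^{H/2}\le\prod_i\E\exp\Bigl(\frac{\phi_i(x_i)}{2\sqrt{\bar m}}\Bigr)\le e .
\]
Therefore
\begin{equation}\label{eq:lr}
\Pr[X'\in\mathcal A_Z]=\E[\mathcal R\,\mathbf 1_{X\in\mathcal A_Z}]\le2\Pr[X\in\mathcal A_Z]+e\,2^{1-H/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the objective drops on $C$.}
Let $\Gamma=G'-G$. This is a sum of independent terms bounded by $Hw$, and the expected number of moved points is $N$. By Lemma~\ref{lem:conc}, outside a negligible event,
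\begin{equation}\label{eq:dev}
|\Gamma-\E\Gamma|\le K^5Hw\sqrt N\le Nw/H^3\qquad\text{on all of }\Theta\times T .
\end{equation}
For fixed $(\theta,\tau)$ we have $\E\Gamma(\theta,\tau)=\gamma\int_B\chi\,d\mu$, where
\[
\chi(x)=\frac1{2d}\sum_{v\in\mathcal V}\ell_{\theta,\tau}(x+v)-\ell_{\theta,\tau}(x).
\]
We use three bounds, valid for $x\in B$.
\begin{itemize}
\item[(a)] Always $\chi(x)\ge-Hw$, by (F1).
\item[(b)] If $|q_\theta(x)-\tau|>Hw=H^7\delta$, then $\chi(x)\ge0$. Indeed, $q_\theta-\tau$ has the same sign at $x$ and at all $x+v$, and $q_\theta$ is convex.
\item[(c)] If $\theta\in C$ and $|\tau-t|\le7H\delta$, then $\chi(x)\le-w/H^2$. Here $|q_\theta(x)-\tau|\le10H\delta=10w/H^5$. By (F2), some shift lowers $q_\theta$ by at least $w/H-K^2w^2$, and for that shift $\ell_{\theta,\tau}(x+v)\le-w/(2H)$. The other terms of the average are nonpositive. So $\chi(x)\le-w/(4dH)+10w/H^5\le-w/H^2$.
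\end{itemize}

\medskip\noindent\emph{Step 3: the threshold stays near $t$.}
Consider the two sets on which $\pm(q_{\theta_C}-t)\in(2H\delta,6H\delta]$. By Lemma~\ref{lem:smooth}(ii), each has $\mu$-measure at least $\bar m/2$. By the Chernoff bound, outside a negligible event each contains more than $\bar m/4>2N$ points of $X$, and at most $2N$ points move.

Suppose that $\mathcal C_Z$ holds, so that $t-\delta<\tau_{\theta_C}\le t$. Then more than $h+2N$ points of $X$ have $q_{\theta_C}\le t+6H\delta$, and fewer than $h-2N$ have $q_{\theta_C}<t-6H\delta$. Hence $|\tau'_{\theta_C}-t|\le6H\delta$. By (F1), $|\tau'_\theta-t|\le7H\delta$ for every $\theta\in C$.

\medskip\noindent\emph{Step 4: the new minimizer is a rival.}
Suppose that $\mathcal C_Z$ holds and that none of the negligible events above occurs. Let $\theta_1$ minimize $F$ on $C$. We have $Nw=H^5\delta\sqrt{\bar m}$, so $2\epsilon_C\le3Nw/H^3$ by \eqref{eq:heavy}. Combining \eqref{eq:dual}, Step 3, (c) and \eqref{eq:dev} gives
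\[
F'(\theta_1)\le F(\theta_1)+\Gamma(\theta_1,\tau'_{\theta_1})\le F^*+\frac{4Nw}{H^3}-\frac{Nw}{H^2}<F^*-\frac{2Nw}{H^3}.
\]
Now let $\theta$ lie in the root containing $C$, and suppose that it is not a rival for the original data. By \eqref{eq:dual}, $F'(\theta)\ge F(\theta)+\Gamma(\theta,\tau_\theta)$. If the first condition of \eqref{eq:rival} fails, then (a), (b) and \eqref{eq:dev} give
\[
F'(\theta)\ge F^*-2Nw/H^3 .
\]
If the second condition fails, then (a), \eqref{eq:dev} and \eqref{eq:heavy} give
\[
F'(\theta)\ge F^*+n\delta^2-2HNw\ge F^* .
\]
In both cases $F'(\theta)>F'(\theta_1)$. Thus every minimizer of $F'$ on the root is a rival. By Lemma~\ref{lem:rival} and Step 3, $X'\in\mathcal A_Z$. Together with \eqref{eq:lr}, this proves \eqref{eq:compare}.
\end{proof}

\section{Optimal PCA with Outliers in Linear Time}

The algorithm is a best-first search over cubes. The \emph{key} of a light cube is $\min_CF$, computed by Theorem~\ref{thm:local}. The key of a heavy cube is $v_C-\epsilon_C$, computed by Lemma~\ref{lem:estimate}. The algorithm reports failure if a data point lies outside $\mathcal B$, if some $(C,t_C)$ is not a box, or if a heavy cube has side less than $1/n$. None of this happens on typical data.

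\begin{algorithm}[h]
\caption{Exact trimming with local Voronoi diagrams}\label{alg:main}
\begin{algorithmic}[1]
\Require $X$ ($n$ points in $\R^d$), $h$ (number of inliers), a $K$-regular family
\State $\mathcal Q\gets$ a priority queue containing all roots, with their keys
\Loop
\State remove from $\mathcal Q$ a cube $C$ with the smallest key
\If{$C$ is light}
\State \Return its key and the inlier set found by Theorem~\ref{thm:local}
\Else
\State insert the $2^D$ children of $C$ into $\mathcal Q$, with their keys
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
A $\sigma$-noisy instance can be preprocessed in time $O(nd^2)+n^{1-1/(d+1)}K^{O(d)}$ so that the following holds for each $K$-regular family. Except with negligible probability, Algorithm~\ref{alg:main} returns $F^*$ and a description of an optimal inlier set, from which the set can be listed in time $O(nd^2)$. In expectation, it builds $K^{O(D)}$ Voronoi cells and takes time $n^{1-1/(d+1)}K^{O(D+d)}$.
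\end{theorem}

\begin{proof}
Suppose first that the data are typical. The cubes in the queue always cover $\Theta$, and each key is at most the minimum of $F$ on its cube. So every removed cube has key at most $F^*$. If that cube is light, its key is a value of $F$, and the answer is optimal. If it is heavy, then $\min_CF\le F^*+2\epsilon_C$, so it is a contender. There are $O(\log n)$ side lengths. By Theorem~\ref{thm:iso}, the expected number of cubes created on typical data is $K^{O(D)}$.

The algorithm reads the data only through queries of one kind: given $\theta$ and an interval with endpoints in $T\cup\{-\infty\}$, return the moment matrix of the points whose loss lies in the interval. This matrix includes the number of such points. Binary search with these queries finds $t_C$, one query gives $m_C$, and one query gives a value of $G$. For a light cube we also list the band points. Each cube thus costs $K^{O(D)}$ queries and $K^{O(D)}$ other operations, including the comparisons in the queue.

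To answer queries, let $\omega=n^{-1/(d+1)}$, and cover $\mathcal B$ by $K^{O(d)}\omega^{-d}$ grid cells of diameter at most $\omega$. In preprocessing, store the points of each grid cell and their moment matrix. For a query, evaluate $q_\theta$ at one point of each nonempty grid cell. If the value is farther than $H\omega$ from both endpoints, accept or reject the whole grid cell. Otherwise scan its points. By (T3), at most $4H^3n\omega$ points are scanned. Since $\omega^{-d}=n\omega=n^{1-1/(d+1)}$, a query takes time $n^{1-1/(d+1)}K^{O(D+d)}$. The band of a light cube is listed in the same way.

On any data, the failure rules limit the algorithm to $e^{O(K^2)}$ operations. Atypical data therefore add $O(1)$ to the expectations. The returned inlier set consists of the points below the last band together with some listed band points, so one pass over the data produces it.
\end{proof}

It remains to express each problem through regular families. We use one standard fact. If $P$ is symmetric with eigenvalues in $[1/A,A]$, then $P^{1/2}$ and $P^{-1/2}$ extend holomorphically, with norm $O(A^{O(1)})$, to complex perturbations of norm at most $1/(4A)$. This follows from the Cauchy integral along a contour at distance $1/(2A)$ from $[1/A,A]$.

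\begin{theorem}\label{thm:pca}
There is a deterministic algorithm that, on a $\sigma$-noisy instance, solves \textsc{PCA with Outliers} exactly with probability at least $1-\eta$, in expected time
\[
O(nd^2)+n^{1-1/(d+1)}\Lambda^{O(r(d-r))}.
\]
\end{theorem}

\begin{proof}
Take a basis matrix of an $r$-dimensional subspace and an $r\times r$ minor of largest modulus. By Cramer's rule, after permuting coordinates the subspace is $L_A=\{(u,Au):u\in\R^r\}$ with $A\in[-1,1]^{(d-r)\times r}$. So at most $2^d$ cubes of dimension $D=r(d-r)\ge d-1$ cover all subspaces. The squared distance from $x$ to $L_A$ is $\|M_Ax\|^2$, where
\[
M_A=(I+AA^\top)^{-1/2}\,(-A,\ I)
\]
has orthonormal rows.

Let $K$ be a sufficiently large constant power of $\lceil\Lambda\rceil$. Then (R1) holds by the fact above, and (R2) holds with $Q_0=\det(I+AA^\top)$. For (R3), take $x=(u,A'u)$, so that $M_{A'}x=0$. Applying $J_A-\lambda J_{A'}$ to $x$, padded with a zero when $d-r\ge2$, gives $\|M_Ax\|\le\Delta(A,A')\|x\|$. Now $M_Ax=(I+AA^\top)^{-1/2}(A'-A)u$, and $\|A\|,\|A'\|\le d$. Hence $\|A-A'\|\le(1+d^2)\Delta(A,A')$.

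Preprocess once, apply Theorem~\ref{thm:general} to each of these families, and list the inlier set with the least value. The probability of failure is at most $2^de^{-\Omega(K^5)}\le\eta$.
\end{proof}

\begin{theorem}\label{thm:stat}
On a $\sigma$-noisy instance with $d\ge2$, LTS and MCD can be computed exactly with probability at least $1-\eta$. The expected times are $O(nd^2)+n^{1-1/(d+1)}\Lambda^{O(d)}$ and $O(nd^2)+n^{1-1/(d+1)}\Lambda^{O(d^2)}$, respectively.
\end{theorem}

\begin{proof}
For LTS, write $x=(u,v)\in\R^{d-1}\times\R$ and take $q_\theta(x)=(v-\langle\vartheta,u\rangle+b)^2$. For MCD, take $q_\theta(x)=(x-z)^\top P(x-z)$ with $P\succ0$ and $\det P=1$. If $h$ points have mean $\bar x$ and covariance $\Sigma\succ0$, the inequality of arithmetic and geometric means shows that their least total loss is $hd(\det\Sigma)^{1/d}$. It is attained at $z=\bar x$ and $P=(\det\Sigma)^{1/d}\Sigma^{-1}$. So minimizing $F$ solves MCD. (If $h\le d$, every subset is optimal. Otherwise all these covariances are almost surely nonsingular.)

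Let $K_1$ be a large constant power of $\lceil\Lambda\rceil$. If $n<K_1^7$, list all orders of the $n$ losses by Proposition~\ref{pr:rag}(i) and evaluate each resulting inlier set. This fits within the stated time. Otherwise apply (T1) and \eqref{eq:slab} with $K_1$ in place of $K$. With probability at least $1-\eta/2$, every set of $h$ points has a mean of norm at most $K_1^3$ and a covariance with eigenvalues in $[K_1^{-7},K_1^6]$. Below, $K$ is a sufficiently large constant power of $K_1$.

For LTS, the optimal coefficients are a least squares fit to $h$ points, so they lie in $\Theta=[-K_1^{17},K_1^{17}]^d$. Conditions (R1) and (R2) are immediate for $M_\theta=(-\vartheta^\top,1)$. Applying $M_\theta-\lambda M_{\theta'}$ to vectors $(u,\langle\vartheta',u\rangle)$ gives $\|\vartheta-\vartheta'\|\le K\Delta(\theta,\theta')$. This is the intercept case of (R3).

For MCD, the optimal $P$ has eigenvalues in $[K_1^{-13},K_1^{13}]$. Write
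\[
P=\begin{pmatrix}P_0&y\\ y^\top&y^\top P_0^{-1}y+1/\det P_0\end{pmatrix},
\]
and take $z$, $y$ and the entries of the symmetric matrix $P_0$ as parameters. Note that $\det P_0=(P^{-1})_{dd}$. So when the eigenvalues of $P$ lie in $[K_1^{-13}/2,2K_1^{13}]$, a complex change of size $K_1^{-O(1)}$ in the parameters changes $P$ by at most $K_1^{-15}$. Tile the bounded parameter range with cubes of a correspondingly small side, and keep the cubes whose center satisfies this eigenvalue condition. These $K_1^{O(d^2)}$ cubes cover the optimum. On each of them, (R1) holds with $M_\theta=P^{1/2}$ and $b_\theta=-P^{1/2}z$, and (R2) holds with $Q_0=\det P_0$.

For (R3), we have $J_\theta=(P,-Pz)$. Let $\lambda$ attain $\Delta=\Delta(\theta,\theta')$. Then $\|I-\lambda P^{-1/2}P'P^{-1/2}\|\le K_1^{14}\Delta$. The matrix $P^{-1/2}P'P^{-1/2}$ has determinant $1$, so $1$ lies between its extreme eigenvalues. Hence $|1-\lambda|\le K_1^{14}\Delta$, and $\|P-P'\|\le K_1^{O(1)}\Delta$. Applying $J_\theta-\lambda J_{\theta'}$ to $(z',1)$ gives $\|P(z'-z)\|\le K_1^{O(1)}\Delta$. This proves (R3).

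In both cases we apply Theorem~\ref{thm:general} to each family, with one common preprocessing step, and keep the best answer.
\end{proof}

Finally, the dimension cannot be removed from the exponents of both $n$ and $1/\sigma$.

\begin{proposition}\label{pr:sigma}
Suppose that an algorithm solves $\sigma$-noisy instances of \textsc{PCA with Outliers} with $k\le n/2$, with probability $0.9$, in expected time $f(d)(n/\sigma)^{o(d)}$. Then, in the same model of computation, \textsc{Multicolored Clique} with $r$ colors and $\nu$ vertices has a randomized algorithm with expected time $f'(r)\nu^{o(r)}$. For Turing machines this contradicts the randomized ETH.
\end{proposition}

\begin{proof}
Take the instance of Proposition~\ref{pr:hard}, and divide it by its largest row norm $R$. The square roots of the optima in the two cases are separated by at least $1/R$. The square root of the optimum is the Frobenius distance from $X$ to a fixed set of matrices, so it is $1$-Lipschitz in $X$. Add noise with $\sigma=1/(30R\sqrt{nd})=\nu^{-O(1)}$. By Markov's inequality, its Frobenius norm is at most $1/(3R)$ with probability at least $0.99$. The optimum of the noisy instance then tells the two cases apart.
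\end{proof}

\section{Conclusion}

In fixed dimension and under any fixed amount of Gaussian noise, exact PCA with outliers has the same asymptotic cost as ordinary PCA, and exact LTS and MCD have this cost too. No separation between inliers and outliers is needed. The noise already isolates the optimum at every scale, so that polylogarithmically many Voronoi cells suffice.

The result has two limitations. The constants in the exponent of $\Lambda$ are large, and we do not claim that the algorithm is practical as stated. Also, correctness holds with high probability over the noise, and the algorithm produces no certificate of optimality, because it does not verify (T5). It is open whether an algorithm that is correct on every input can have a comparable smoothed running time. It would also be interesting to extend the isolation lemma to objectives with several boundaries, such as $k$-means and projective clustering.

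\end{document}
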